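# Lossless grouping of right censored data: sharp thresholds for life tables and person-years tables

Claude

*Autonomous unpublished manuscript*

**Keywords:** SURVIVAL DATA; HAZARD RATE; LIFE TABLE; POISSON REGRESSION; LE CAM DEFICIENCY

## Abstract

Hazard rates are often estimated by cutting the time axis into $K$ equal intervals and applying a regression method to the counts. We determine how large $K$ must be for this to cost nothing, asymptotically, in every Bayes decision problem about the hazard with bounded loss. We consider $n$ subjects followed over a finite period, with a hazard that is bounded away from zero and has Hölder smoothness $s\ge1$. Censoring is independent of the lifetimes. Its law is unknown and arbitrary, except that a fixed fraction of subjects remains uncensored for a fixed initial period.

A table of deaths and withdrawals is lossless if and only if $K\gg n^{(s+1)/(2s+1)}$. A table that also records person-time is lossless if and only if $K\gg n^{1/(2s)}$ and $K\gg n^{(s+1)/(4s+2)}$. The second condition is caused by the unknown censoring, and it is the binding one when $s$ exceeds the golden ratio. In that range, recording person-time reduces the required number of intervals to its square root. For $s\ge2$, whenever either table is lossless, ordinary Poisson regression on it reproduces the continuous-time posterior in mean total variation, uniformly over all priors on the class.

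## 1 Introduction

Survival data are frequently grouped before they are analysed. Registries publish life tables, and cohort studies are reduced to deaths and person-years, to which a Poisson regression is fitted (Holford, 1980; Laird and Olivier, 1981; Breslow and Day, 1987). Antoniadis, Grégoire and Nason (1999) used grouping to bring nonparametric hazard estimation within reach of regression software. They bin the failures, handle the counts as independent responses and smooth them with wavelets. They obtain the optimal mean integrated squared error rate when the subdensity of observed failures is smooth, and they find empirically that the number of bins matters little. Behind their method lies a broader question: when can the table replace the data, whatever is to be done with it?

Work on grouped survival data has mostly studied particular estimators. Breslow and Crowley (1974) showed that the actuarial estimator on a fixed grid is in general inconsistent. Friedman (1982), Müller, Wang and Capra (1997) and Bladt and Lemvig (2026) analyse estimators on shrinking grids. Tai, Wang and Wells (2026) study how reconstructed trial data depend on the unidentified censoring within intervals.

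For uncensored data, comparisons over all decision problems belong to the theory of asymptotic equivalence (Nussbaum, 1996). There $K\gg n^{1/(2s)}$ bins suffice for suitable classes of smoothness $s\le2$ (Carter, 2002; Brown *et al.*, 2004; Mariucci, 2015). Those arguments need the law of the observations to be smooth, up to a known factor. Under unknown censoring it need not be. We know of no earlier necessary and sufficient condition in this setting.

Let $X_1,\dots,X_n$ be the lifetimes and $C_1,\dots,C_n$ the censoring times. The *raw data* are
$$Z_i=\min(X_i,C_i),\qquad \delta_i=\mathbf I_{[X_i\le C_i]}.$$
The study ends at time 1. We assume that:

(i) the $X_i$ are i.i.d., with a hazard $\lambda$ that is bounded away from zero and has Hölder smoothness $s\ge1$ on $[0,1]$;

(ii) the $C_i$ are i.i.d. with an unknown law $G$ on $(0,1]$, and $\mathbb P(C_i\ge\kappa)\ge\kappa$ for a fixed $\kappa\in(0,1/2]$;

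(iii) the two sequences are independent.

The law $G$ may have atoms, and the risk set may vanish before the study ends.

Our main result is that a table with $K$ equal intervals is lossless exactly when $K/n^\gamma\to\infty$, where $\gamma$ is as follows.

| Recorded for each interval | Smoothness | $\gamma$ |
|---|---|---|
| deaths, withdrawals | $s\ge1$ | $(s+1)/(2s+1)$ |
| deaths, withdrawals, person-time | $1\le s\le(1+\sqrt5)/2$ | $1/(2s)$ |
| deaths, withdrawals, person-time | $s\ge(1+\sqrt5)/2$ | $(s+1)/(4s+2)$ |

The proof has two parts.

**Step 1** Unknown censoring perturbs the log-likelihood by an amount that is small in an $\ell^1$ sense. We show that every posterior is stable, on average, under such perturbations.

**Step 2** Below the threshold, we construct two hazards and two censoring laws with the same expected table. A slight randomization of the censoring law then hides the remaining differences.

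Section 2 gives the definitions and results, and Section 3 explains the exponents by an example. The proofs are in the appendix.

## 2 The information in a table

### 2.1 Notation and model set-up

Fix $s\ge1$ and $B>2$, and put $p=\lceil s\rceil$. Let $\mathcal H$ be the set of hazards $\lambda\ge1/B$ on $[0,1]$ whose derivatives of orders $0,\dots,p-1$ are bounded by $B$ and satisfy
$$|\lambda^{(p-1)}(t)-\lambda^{(p-1)}(u)|\le B|t-u|^{s-p+1}.$$
Write $F$, $S=1-F$ and $f=\lambda S$ for the distribution function, survival function and density of a lifetime. Let $\mathcal G$ be the class of laws in (ii). Let $\mathcal G_0\subset\mathcal G$ consist of the laws with a continuous density on $[0,1)$ and mass at least $1/2$ at time 1.

For $K\le n$ put $\Delta=1/K$, $t_k=k\Delta$ and $J_k=(t_{k-1},t_k]$. Let $D_k$ and $W_k$ count the deaths and the censored observations in $J_k$, and put $N_k=D_k+W_k$. The person-time, or exposure, in $J_k$ is
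$$E_k=\int_{J_k}Y(t)\,dt,\qquad Y(t)=\#\{i:Z_i\ge t\}.$$
The *life table* is $T_1=(D_k,W_k)_{k\le K}$. The *person-years table* is $T_2=(D_k,W_k,E_k)_{k\le K}$.

The log-likelihood of the raw data is
$$\ell(\lambda)=\sum_i\delta_i\log\lambda(Z_i)-\int_0^1\lambda Y,$$
up to a term free of $\lambda$. Hence the posterior $\Pi$ arising from a prior $\pi$ on $\mathcal H$ does not involve $G$. It is also unchanged if all the $C_i$ are revealed.

A *decision problem* consists of a finitely supported prior $\pi$ on $\mathcal H$, a compact metric action space, and a loss $L(\lambda,a)\in[0,1]$ that is continuous in $a$. Let $R(d,G)$ be the $\pi$-average risk of a rule $d$, and let $R^*(G)$ be the Bayes risk with the raw data. Define
$$\mathcal D_r(n,K)=\sup_{\text{problems}}\ \inf_d\ \sup_{G\in\mathcal G}\{R(d,G)-R^*(G)\},\qquad r=1,2,\tag{1}$$
where $d$ runs over randomized rules based on $T_r$. The rule may not use $G$, just as the raw-data Bayes rule does not. We call $T_r$ *lossless* along a sequence $K=K_n$ if $\mathcal D_r(n,K_n)\to0$.

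If $\mathcal G$ is replaced by a single law, (1) is the deficiency of Le Cam (1986). A lossless table is therefore asymptotically equivalent to the raw data under every sequence of censoring laws in $\mathcal G$.

Throughout we put
$$\omega=n^{1/(2s+1)},\qquad \varepsilon=\omega^{-s},\qquad\text{so that}\qquad n\varepsilon=\omega^{s+1},\quad n\varepsilon^2=\omega .$$
Total variation distance, with values in $[0,1]$, is written $\|\cdot\|$, and $\|\cdot\|_2$ is the $L^2$ norm. The letter $c$ denotes positive constants. In the upper bounds, these and the constants implicit in $\lesssim$ depend only on $s$, $B$ and $\kappa$.

### 2.2 The number of intervals needed

**Theorem 1**
*Let $s\ge1$ and $K=K_n\le n$.*

*(a) The life table is lossless if and only if $K/n^{(s+1)/(2s+1)}\to\infty$.*

*(b) The person-years table is lossless if and only if*
$$K/n^{1/(2s)}\to\infty\quad\text{and}\quad K/n^{(s+1)/(4s+2)}\to\infty .$$

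*The conditions remain necessary when $\mathcal G$ is replaced by $\mathcal G_0$.*

The two exponents in (b) agree when $s^2=s+1$, which accounts for the golden ratio. The next three subsections supply the ingredients of the proof.

### 2.3 Poisson regression on the table

Let $\lambda_k$ be the mean of $\lambda$ over $J_k$. Put $E_k^{(2)}=E_k$, and let
$$E_k^{(1)}=\Delta\big(\#\{i:Z_i>t_k\}+N_k/2\big)$$
be the actuarial exposure, which is a function of $T_1$. Regarding the $D_k$ as independent Poisson counts gives the working log-likelihood
$$\ell_r(\lambda)=\sum_k\{D_k\log\lambda_k-\lambda_kE_k^{(r)}\}$$
and the working posterior $\Pi_r(d\lambda)\propto e^{\ell_r(\lambda)}\pi(d\lambda)$.

To compare $\Pi_r$ with $\Pi$ we condition on the censoring times. Call them *regular* if at least $\kappa n/2$ of them are at least $\kappa$. This fails with probability at most $e^{-cn}$. In the next two lemmas the censoring times are fixed, regular and ordered as $C_1\ge\dots\ge C_n$, and $K\ge K_0\omega$ for a large constant $K_0$.

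The *grouped data* of subject $i$ state which interval $J_k\subset[0,C_i]$, if any, contains $X_i$. We call a model $(Q_\lambda)$ for the lifetimes *compatible* if the cells among $J_1,\dots,J_K,(1,\infty]$ that contain $X_1,\dots,X_n$ are i.i.d., with the same law as under the hazard $\lambda$. The true model is compatible. Put $b_i=i^{-1/(2s+1)}$ and $\varepsilon_i=b_i^s$.

**Lemma 1**
*Let $t_{k-1}<C_i$. From the grouped data of subjects $1,\dots,i-1$ one can compute functions $\hat f,\hat\lambda,\hat v$ on $J_k$, with values in $[0,B]$, $[1/B,B]$ and $[-B,B]$, such that in every compatible model*
$$\operatorname*{ess\,sup}_{J_k}\big(|\hat f-f|+|\hat\lambda-\lambda|+b_i|\hat v-\lambda'|\big)\le\varepsilon_i\xi_{ik},\qquad \mathbb E\exp(c\xi_{ik}^2)\lesssim1 .$$

Let $n_k=\#\{i:C_i>t_{k-1}\}$ and $e_k=\varepsilon_{n_k}$. Intervals with $n_k=0$ contain no data and are omitted from all sums.

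**Lemma 2**
*Draw $\lambda$ from any prior on $\mathcal H$. In a compatible model, let $x$ be an observation that determines the grouped data, and let $\Pi^Q$ be the posterior given $x$. Let $\psi_k$ be random functions on $[1/B,B]$ with Lipschitz constants $w_k$, and let $\sigma_k$ be random variables. Let $\zeta_k$ be i.i.d. standard normal variables, independent of all the above. Define*
$$\tilde\Pi(d\mu)\propto\exp\Big[\sum_k\{\psi_k(\mu_k)-\sigma_k\zeta_k\mu_k\}\Big]\Pi^Q(d\mu).$$
*Then, for every $0<\eta\le1$,*
$$\mathbb E\|\tilde\Pi-\Pi^Q\|\lesssim\eta+\sum_ke_k\|w_k\|_2+\eta^{-1}\sum_ke_k^2\|\sigma_k^2\|_2 .$$

The lemma uses only pointwise rates of estimation. This is why no logarithms appear in Theorem 1.

**Theorem 2**
*Let $s\ge1$, $K\le n$ and $r\in\{1,2\}$. For every prior $\pi$ on $\mathcal H$ and every $G\in\mathcal G$,*
$$\mathbb E\|\Pi_r-\Pi\|\lesssim\frac{n^{(s+1)/(2s+1)}}{K^r}+\frac{n^{3/(4s+2)}}{K},\tag{2}$$
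*where the expectation is over $\lambda\sim\pi$ and the data. The same bound holds for $\mathcal D_r(n,K)$.*

*For several independent strata, each of size at least $K$, and any joint prior on their hazards in $\mathcal H$, the joint posteriors satisfy (2) with the right-hand side summed over strata.*

The last assertion covers proportional hazards models with categorical covariates, since the prior may be concentrated on such a model.

Suppose that $r=1$, or that $r=2$ and $s\ge2$. Then the bound (2) tends to zero exactly under the condition of Theorem 1. In these cases, treating the counts as independent is justified whenever the table is lossless at all.

### 2.4 Grouping when the censoring times are disclosed

For $r=2$ and $s<2$ we also need the following comparison.

**Proposition 1**
*Fix regular censoring times. There is a randomization, depending on these times but not on $\lambda\in\mathcal H$, that turns the grouped data into a sample whose law is within*
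$$\mathcal O\big(\sqrt n\,\Delta^{\min(s,2)}+\sqrt{\omega\Delta}\big)$$
*of the law of the raw data in total variation.*

So $K\gg\max(n^{1/(2s)},n^{1/4})$ would suffice if each subject's censoring time were disclosed. The larger exponents in Theorem 1 arise because the table also conceals the censoring times.

### 2.5 What unknown censoring can hide

For a pair $(\lambda_j,G_j)$ write $y_j(t)=\mathbb P(Z>t)$, $t<1$. Call two pairs *1-twins* if they give the same probability to each event $\{Z\in J_k,\ Z<1,\ \delta=0\}$ and $\{Z\in J_k,\ Z<1,\ \delta=1\}$. Their life tables then have the same law. Call them *2-twins* if in addition $\int_{J_k}y_0=\int_{J_k}y_1$ for all $k$.

Fix a smooth function $\phi$ supported in $[-1,1]$, with $0\le\phi\le\phi(0)=1$.

**Lemma 3**
*There is $c_1>0$ with the following property. Let $r\in\{1,2\}$, $t^\circ\in[0,1]$, $\Delta\le b\le1$ and $0<a\le c_1\min(b^s,\Delta^r/b)$. Then*
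$$\lambda_0(t)=1+t,\qquad\lambda_1(t)=\lambda_0(t)+a\phi\{(t-t^\circ)/b\}$$
*belong to $\mathcal H$, and there are laws $G_0,G_1$ for which the pairs $(\lambda_j,G_j)$ are $r$-twins. These laws have mass at least $2/3$ at 1, and continuous densities on $[0,1)$ lying between $c$ and $1/(2b)$. Moreover $\sup|\lambda_1y_1-\lambda_0y_0|\lesssim\Delta/b$.*

The person-years tables of 2-twins have equal means, but their exposures can have different variances. The next lemma removes this clue.

**Lemma 4**
*Let $K=\mathcal O(\sqrt n)$. Let $(\lambda_j,G_j)$, $j=0,1$, be a sequence of 2-twins with $\lambda_j\in\mathcal H$. Suppose that each $G_j$ has mass at least $2/3$ at 1 and a continuous density $g_j\ge c$ on $[0,1)$, that $n\|\lambda_1-\lambda_0\|_2^2=\mathcal O(1)$, and that*
$$\max_k\mathbb P(Z\in J_k,Z<1)+\sup|\lambda_1y_1-\lambda_0y_0|=\mathcal O(n^{-c}).\tag{3}$$
*Then for large $n$ there are random laws $\tilde G_j\in\mathcal G_0$, with densities at most $\sup g_j+o(1)$, such that the laws of $T_2$ under $(\lambda_0,\tilde G_0)$ and $(\lambda_1,\tilde G_1)$, averaged over $\tilde G_j$, are $o(1)$ apart in total variation.*

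The same constructions show that the loss affects ordinary estimation, and that it does not disappear when the censoring density is bounded.

**Proposition 2**
*Let $r\in\{1,2\}$.*

*(a) Let $s>1$ and $t^\circ\in[0,1]$. If $K^r/n^{(s+1)/(2s+1)}\to0$, then every sequence of estimators $\tilde\lambda_n$ based on $T_r$ satisfies*
$$n^{s/(2s+1)}\sup_{\lambda\in\mathcal H,\ G\in\mathcal G_0}\mathbb E|\tilde\lambda_n-\lambda(t^\circ)|\to\infty .$$

*(b) Let $s\ge1$, and restrict (1) to laws in $\mathcal G_0$ with density at most 1. Losslessness still requires $K^r/\sqrt n\to\infty$.*

## 3 Example

The following leading-order calculation is only an illustration and is not used in the proofs.

Suppose that a fraction $q$ of the cohort withdraws during one interval. They might all leave at its midpoint, or half might leave at each end. The two patterns give the same withdrawals and the same person-time, but their expected numbers of deaths differ by about $nq\lambda'\Delta^2/8$. Over all intervals, a person-years table thus leaves of order $n\Delta^2$ deaths unexplained. A life table does not even show whether people left early or late in an interval, and it leaves of order $n\Delta$.

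The withdrawals may be concentrated in a window of length $1/\omega$, which is the resolution at which $\lambda$ can be estimated. The number of deaths in this window has standard deviation of order $\sqrt{n/\omega}=1/\varepsilon$. The ambiguity is negligible when $n\Delta^r\ll1/\varepsilon$, and this is the censoring condition in Theorem 1.

For $s=2$ the thresholds are $n^{3/5}$ and $n^{3/10}$. At $n=10^6$ these are about 4000 and 63, ignoring constants. Antoniadis *et al.* (1999) took $\Delta=n^{-1/2}$, which is enough for the rate that they study. By Proposition 2(b), a life table with that width is not lossless, even for bounded censoring densities. By Theorem 1, it becomes lossless for every $s>1$ once person-time is added.

## Conclusion

Under assumptions (i)–(iii) we have found exactly how many equal intervals a life table or a person-years table needs in order to replace the raw data. For hazards with $s\ge2$, the answer is set by the unknown censoring, and ordinary Poisson regression attains it.

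Our criterion averages over a prior on the hazard that does not depend on the censoring law. For the smaller class of bounded censoring densities we have not determined the exact threshold, which lies between the bounds of Proposition 2(b) and Theorem 1. We have not treated delayed entry or censoring that reacts to earlier deaths.

## Appendix

### Preliminaries for the upper bounds

The bounds in Theorem 2 and Proposition 1 are trivial when $K<K_0\omega$, so we assume $K\ge K_0\omega$. We fix regular, ordered censoring times. The probability $e^{-cn}$ of irregular times is absorbed in (2), because $K\le n$.

Direct summation gives
$$\sum_i\varepsilon_i\lesssim n\varepsilon,\qquad\sum_i\varepsilon_i^2\lesssim\omega,\qquad\sum_i(\varepsilon_i/b_i)^2\lesssim\omega^3.\tag{4}$$

In a compatible model, $D_k$ is at most a binomial variable with mean $\mathcal O(n_k\Delta)$. Also $W_k\le M_k=\#\{i:C_i\in J_k\}$. If $C_i\in J_k$ then $i\le n_k$, so $\sum_ke_kM_k\le\sum_i\varepsilon_i$. Both $m\varepsilon_m$ and $\sqrt m\,\varepsilon_m$ increase with $m$, and $K\le n$. Therefore
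$$\sum_ke_k\sqrt{n_k\Delta}\le\sqrt{\omega K}\le n\varepsilon,\qquad\sum_ke_k\|N_k\|_2\lesssim n\varepsilon .\tag{5}$$

Suppose that two models for an observation $x$ satisfy $\sup_\lambda\|P_\lambda-Q_\lambda\|\le\tau$, and let $\tilde\Pi$ be a probability measure computed from $x$. Then their posteriors satisfy
$$\mathbb E_P\|\tilde\Pi-\Pi^P\|\le\mathbb E_Q\|\tilde\Pi-\Pi^Q\|+2\tau .\tag{6}$$
Indeed, the left-hand side is the distance between the joint law of $(\lambda,x)$ and the law obtained by redrawing $\lambda$ from $\tilde\Pi$. Each of these two laws moves by at most $\tau$ when $P$ is replaced by $Q$.

Finally, a rule that minimizes expected loss under $\tilde\Pi$ exceeds the Bayes risk for $x$ by at most $2\mathbb E_P\|\tilde\Pi-\Pi^P\|$.

### Proof of Lemma 1

For $i=1$ take constant functions. For $i\ge2$ put $t^*=\max(C_i,\kappa)$. By regularity and the ordering, $m\asymp i$ of the first $i-1$ subjects have $C_j\ge t^*$. The empirical distribution function $F_m$ of their lifetimes is known at every grid point in $[0,t^*]$.

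Choose equally spaced grid points $u_0<\dots<u_p$ in $[0,t^*]$, with spacing $b\asymp b_i$, within distance $\mathcal O(b)$ of $J_k$. This is possible because $t^*\ge\kappa$, $t_{k-1}<t^*$ and $K\ge K_0\omega$. Let $\hat F$ be the polynomial of degree at most $p$ that interpolates $F_m$ at these points. With $R_m=F_m-F$, put
$$\xi=1+b^{-s}|R_m(u_0)|+b^{-s-1}\sum_{j=1}^p|R_m(u_j)-R_m(u_{j-1})| .$$
Since $mb^{2s+1}\asymp1$, Bernstein's inequality gives
$$\mathbb P(\xi>x)\lesssim\exp\{-c\min(x^2,x/\varepsilon_i)\}.$$

Let $F^\circ$ be the Taylor polynomial of $F$ of degree $p$ at $t_{k-1}$. Within distance $\mathcal O(b)$ of that point, the derivative of order $\nu=0,1,2$ of $F-F^\circ$ is $\mathcal O(b^{s+1-\nu})$. The polynomial $\hat F-F^\circ-R_m(u_0)$ is $\mathcal O(b^{s+1}\xi)$ at the nodes. By rescaling, its derivative of order $\nu$ is $\mathcal O(b^{s+1-\nu}\xi)$ on $J_k$. Thus on $J_k$
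$$|\hat F-F|+|\hat F'-f|+b|\hat F''-f'|\lesssim b^s\xi .$$

Clip these estimates to the known ranges of $F,f,f'$, substitute them in $\lambda=f/S$ and $\lambda'=f'/S+\lambda^2$, and clip again. As $S\ge e^{-B}$, the total error is $\lesssim\min(\varepsilon_i\xi,1)$. The variable $\min(\xi,1/\varepsilon_i)$ has Gaussian tails, which proves the lemma. ∎

### Proof of Lemma 2

Let $\hat\lambda_k$ be the mean over $J_k$ of the estimate in Lemma 1 with $i=n_k$. It is a function of $x$. Put
$$h_k(\mu)=1+c(\mu_k-\hat\lambda_k)^2/e_k^2,\qquad A_k=\int e^{h_k(\mu)}\,\Pi^Q(d\mu).$$
A draw from the posterior has the same joint law with $x$ as $\lambda$ has. For small $c$, Jensen's inequality and Lemma 1 therefore give
$$\mathbb EA_k^2\le\mathbb E\,e^{2h_k(\lambda)}\lesssim1 .$$

We have $\tilde\Pi\propto e^V\Pi^Q$, where
$$V(\mu)=\sum_k\{\psi_k(\mu_k)-\psi_k(\hat\lambda_k)\}-\sum_k\sigma_k\zeta_k(\mu_k-\hat\lambda_k).$$
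Consequently $\|\tilde\Pi-\Pi^Q\|\le\int(e^{|V|}-1)\,d\Pi^Q$.

Given everything but $\zeta$, the second sum is centred normal with variance $\tau^2\lesssim\sum_k\sigma_k^2e_k^2h_k$. The exponential of its absolute value has mean at most $e^{\tau+\tau^2/2}\le e^{\eta+\tau^2/\eta}$. The first sum is $\lesssim\sum_kw_ke_kh_k$ in absolute value. Hence
$$\mathbb E_\zeta e^{|V|}\le\exp\Big(\eta+\sum_kv_kh_k\Big),$$
where $v_k$ is a constant multiple of $e_kw_k+e_k^2\sigma_k^2/\eta$.

If $\eta+\sum v_k\le1$, convexity bounds the right-hand side by $1+2\eta+\sum v_ke^{h_k}$, and so
$$\mathbb E_\zeta\|\tilde\Pi-\Pi^Q\|\le2\eta+\sum_kv_kA_k .$$
If $\eta+\sum v_k>1$, the same inequality holds because $A_k\ge1$. Take expectations and apply the Cauchy–Schwarz inequality to each term. ∎

### Proof of Theorem 2

We build a nearby model by sequential plug-in prediction, a standard device in information theory (see Yang and Barron, 1999).

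On $J_k$ write $\lambda=\lambda_k(1+u)$. Then $u$ is the primitive of $\lambda'/\lambda_k$ with mean zero on $J_k$. For subject $i$ and $t_{k-1}<C_i$, take the estimates of Lemma 1, and let $\hat u_i$ be the mean-zero primitive on $J_k$ of $\hat v$ divided by the mean of $\hat\lambda$. Put $\hat u_i=0$ on later intervals. Then
$$|\hat u_i|\le B^2\Delta\le\tfrac12,\qquad\sup_{J_k}|\hat u_i-u|\lesssim\Delta\,\xi_{ik}\,\varepsilon_i/b_i\quad(t_{k-1}<C_i).\tag{7}$$

Let $Q_\lambda$ be the model in which subject $i$, given the earlier subjects, has hazard $\lambda_k(1+\hat u_i)$ on $J_k$. Its cumulative hazard agrees with that of $\lambda$ at every grid point, so it is compatible.

For one subject with hazards $\lambda$ and $\mu$, the Kullback–Leibler divergence is
$$\int_0^{C_i}S\,\{\lambda\log(\lambda/\mu)-\lambda+\mu\}\lesssim\int_0^{C_i}(\lambda-\mu)^2,$$
since both hazards are bounded away from zero. Let $P_\lambda$ be the true law of the raw data. The chain rule, (7) and (4) give $\mathrm{KL}(P_\lambda,Q_\lambda)\lesssim\Delta^2\omega^3$. By Pinsker's inequality, $\|P_\lambda-Q_\lambda\|\lesssim\Delta\omega^{3/2}$.

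Up to a term free of $\lambda$, the log-likelihood under $Q_\lambda$ is
$$\ell_2(\lambda)-\sum_k\lambda_k\sum_{i:Z_i\in J_k}\int_{t_{k-1}}^{Z_i}\hat u_i .$$
The inner sum is $\mathcal O(\Delta^2N_k)$, and $|E_k^{(1)}-E_k^{(2)}|\le\Delta N_k$. Thus $\Pi_r$ has the form in Lemma 2, with $w_k\lesssim\Delta^rN_k$ and $\sigma_k=0$. Letting $\eta\to0$ and using (5), we get
$$\mathbb E_Q\|\Pi_r-\Pi^Q\|\lesssim n\varepsilon\Delta^r.$$
Now (6) proves (2) conditionally on the censoring times, and we average over them. The rule that minimizes expected loss under $\Pi_r$ does not use $G$, which gives the bound on $\mathcal D_r$.

With several strata, construct $Q$ separately in each. The total variation errors add, and the proof of Lemma 2 is unchanged when $k$ runs over all pairs of a stratum and an interval. ∎

### Proof of Proposition 1

We use the triangular smoothing of Carter (2002). At the two ends of each follow-up period we simulate from an estimate, as in work on the information in additional observations (Mammen, 1986).

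For subject $i$ let $I=[\Delta/2,\,C_i-2\Delta]$, which may be empty. If the grouped data place $X_i$ in $J_k$, draw $X'$ from the triangular density of half-width $\Delta$ centred at the midpoint of $J_k$. Let $H$ be the event that $X'$ is defined and lies in $I$. On $I$, the subdensity of $X'$ interpolates linearly between the interval means of $f$, placed at the midpoints. It therefore equals $f+\mathcal O(\Delta^{\min(s,2)})$.

Put $q=\mathbb P(H^c)\ge e^{-B}$. Every earlier subject has $C_j\ge C_i$, so the same recipe, with censoring time $C_i$, can be run on each of them. The resulting frequency, clipped to $[e^{-B},1]$, is an estimate $\hat q$ with $\mathbb E(\hat q-q)^2\lesssim1/i$. For $i=1$ take $\hat q=1$.

On $H$, output a death at $X'$. On $H^c$, output a death in $[0,C_i]\setminus I$ with subdensity $\hat f/\hat q$, and with the remaining probability output a censoring at $C_i$. This is well defined for large $K_0$, since that set has length at most $5\Delta/2$.

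Given the earlier subjects, let $f_i$ be the subdensity of an output death. By Lemma 1,
$$\mathbb E\int_0^{C_i}(f_i-f)^2\lesssim\Delta^{2\min(s,2)}+\Delta\varepsilon_i^2 .$$
Both $f$ and $S(C_i)$ are bounded below. The same bound therefore holds for the expected conditional $\chi^2$ divergence of the output from the true law of $(Z_i,\delta_i)$, and hence for the Kullback–Leibler divergence. By convexity, conditioning only on the earlier outputs cannot increase it. The chain rule, (4) and Pinsker's inequality finish the proof. ∎

### Proof of Theorem 1: sufficiency

Part (a) follows from Theorem 2, because $\omega^{3/2}\le\omega^{s+1}$.

For (b), put $\rho=n\varepsilon\Delta^2$. The assumptions give
$$\rho\to0,\qquad\omega\Delta\to0,\qquad\sqrt n\,\Delta^{\min(s,2)}\to0 .$$
Randomize the table by setting
$$\tilde E_k=E_k+\sigma_k\zeta_k,\qquad\sigma_k^2=\Delta^3D_k^2/\rho,$$
with independent standard normal $\zeta_k$. Let $\tilde\Pi$ be the Poisson working posterior with exposures $\tilde E_k$. Let $d$ minimize expected loss under $\tilde\Pi$. This is a randomized rule based on $T_2$, and it does not use $G$.

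Let $x$ list, for each subject, $\delta_i$ and the interval containing $Z_i$. With the censoring times fixed, $x$ determines the grouped data. We shall show that $\tilde\Pi$ is close to the true posterior given $(x,\tilde E)$.

If subject $i$ dies in $J_k$, write $I_i=J_k\cap[0,C_i]$. Define a model $Q'_\lambda$ as follows. Draw $x$ from the model $Q_\lambda$ in the proof of Theorem 2. Place each death independently and uniformly in its $I_i$, and compute $E$ and $\tilde E$ from these times. This model is compatible.

*The model $Q'_\lambda$ is close to the true model for $(x,\tilde E)$.* Under $P_\lambda$ and $Q_\lambda$, each complete interval has the same probability of containing $X_i$. The probabilities of death in the last, partial interval $I\subset J_k$ are of order $|I|$, and they differ by $\mathcal O(|I|\sup_{J_k}|\hat u_i-u|)$. The probabilities of censoring are bounded below and differ by the same amount. By the chain rule, (7) and (4), the divergence between the two laws of $x$ is $\lesssim(\omega\Delta)^3$.

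Given $x$, a true death time has density $\{1+\mathcal O(\Delta)\}/|I_i|$ on $I_i$. The quantile coupling with a uniform time moves it by $\mathcal O(\Delta^2)$, so it moves $E_k$ by $\mathcal O(\Delta^2D_k)$. After the Gaussian noise is added, the conditional laws of $\tilde E$ are at distance
$$\lesssim\Big(\sum_{k:D_k>0}\Delta^4D_k^2/\sigma_k^2\Big)^{1/2}\le\sqrt\rho .$$
The two models for $(x,\tilde E)$ are thus $o(1)$ apart, uniformly in $\lambda$.

*Under $Q'$, the posterior is close to $\tilde\Pi$.* The law of $\tilde E$ given $x$ is free of the parameter, so the posterior is that given $x$. At the parameter $\mu$, a death in $J_k$ contributes
$$-\Delta\sum_{j<k}\mu_j+\log(1-e^{-\mu_kz_i}),\qquad z_i=\int_{I_i}(1+\hat u_i)=|I_i|+\mathcal O(\Delta^2),$$
to the log-likelihood of $x$. The derivative of the last term in $\mu_k$ is $1/\mu_k-|I_i|/2+\mathcal O(\Delta^2)$. The corresponding derivative in $\ell_2$ is $1/\mu_k-(X_i-t_{k-1})$. For a censored subject the two derivatives differ by $\mathcal O(\Delta^2)$, in the interval containing $C_i$ only.

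Hence $\tilde\Pi$ has the form in Lemma 2, with
$$w_k\lesssim\Big|\sum_{\text{deaths in }J_k}(X_i-\text{midpoint of }I_i)\Big|+\Delta^2N_k .$$
Given $x$, the summands are independent, centred and bounded by $\Delta$. By (5),
$$\sum_ke_k\|w_k\|_2\lesssim\sqrt{\omega\Delta}+\rho .$$
Also $\|D_k^2\|_2\lesssim(n_k\Delta)^2+1$, so
$$\sum_ke_k^2\|\sigma_k^2\|_2\lesssim\frac{\Delta^2}{\rho}\,(n^2\varepsilon^2\Delta^2+1)=\rho+\frac1{n\varepsilon}.$$
Lemma 2 with $\eta^2=\rho+1/(n\varepsilon)$ shows that the mean distance between $\tilde\Pi$ and the $Q'$-posterior tends to zero.

By (6), the risk of $d$ is at most the Bayes risk for $(x,\tilde E)$ plus $o(1)$. That Bayes risk is at most the one for the grouped data. By Proposition 1, the latter is at most the raw-data Bayes risk plus $o(1)$. All the errors are uniform in the decision problem and in the regular censoring times. Revealing the censoring times does not change $\Pi$, so the conditional raw-data Bayes risks average to $R^*(G)$. Hence $\mathcal D_2(n,K)\to0$. ∎

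### Proof of Lemma 3

For small $c_1$, the bound $a\le c_1b^s$ gives $\lambda_1\in\mathcal H$ and $\lambda_1'\ge1/2$. Let $G_0$ have density
$$g_0(t)=(1+b^{-1}e^{-|t-t^\circ|/b})/10$$
on $[0,1)$, and its remaining mass, at least $0.7$, at 1. Let $S_j$ be the survival function of $\lambda_j$. Under $(\lambda_0,G_0)$, deaths have subdensity $\lambda_0y_0$ and withdrawals have subdensity $q_0=-y_0'-\lambda_0y_0=S_0g_0$.

Put $\chi_1(x)=\sin^2\pi x$ and $\chi_2(x)=(x-\frac12)\sin^2\pi x$. On $J_k$ let $\chi(t)=\chi_r\{(t-t_{k-1})/\Delta\}$, and define
$$y_1=y_0+a_k\chi,\qquad a_k=-\int_{J_k}(\lambda_1-\lambda_0)y_0\Big/\int_{J_k}\lambda_1\chi .$$
The denominator is at least $c\Delta^r$. For $r=2$ this holds because $\chi$ has integral zero, has the sign of $t$ minus the midpoint, and $\lambda_1'\ge1/2$. Thus $|a_k|\lesssim a\Delta^{1-r}\le c_1\Delta/b$.

By construction, $y_1$ is continuously differentiable and equals $y_0$ at the grid points. Also $\int_{J_k}\lambda_1y_1=\int_{J_k}\lambda_0y_0$, and for $r=2$ we have $\int_{J_k}y_1=\int_{J_k}y_0$.

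Put $q_1=-y_1'-\lambda_1y_1$. It differs from $q_0$ only where $|t-t^\circ|\le2b$. There $q_0\ge c/b$, while $|q_1-q_0|\lesssim a\Delta^{-r}\le c_1/b$. For small $c_1$ we therefore have $y_1>0$ and $q_0/2\le q_1\le2q_0$.

It follows that $y_1/S_1$ starts at 1 and decreases, with derivative $-q_1/S_1$. Let $G_1$ have this survival function on $[0,1)$. Then $(\lambda_1,G_1)$ produces $y_1$, so the pairs are $r$-twins. The mass of $G_1$ at 1 is at least that of $G_0$, because $S_1\le S_0$. The bounds on the densities follow from $1\le S_0/S_1\le e^{2ab}$. The last assertion follows from the bounds on $a$ and $a_k$. ∎

### Proof of Lemma 4

Put $l=\log n$ and $\theta=K/(l\sqrt n)$, so that $\theta\to0$. Let $U_1,\dots,U_K$ be independent $N(0,\Delta^2/l^2)$ variables. Fix a continuous probability density $h$ supported in $[-1/4,1/4]$. Let $H_U$ have density $h\{(t-m_k-U_k)/\Delta\}$ on $J_k$, where $m_k$ is the midpoint. Define
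$$\tilde G_j=(1-\theta)G_j+\theta H_U .$$
On the event $\max|U_k|>\Delta/4$, whose probability tends to zero, use $U=0$ instead. Call a subject *marked* if its censoring time comes from the second component.

*The marked subjects add noise to the exposures.* Consider a surrogate sample, generated with $U=0$, in which the time of each marked subject censored in $J_k$ is afterwards shifted by $U_k$. Given $U$, the death and withdrawal subdensities of the real and surrogate samples are bounded below and differ by $\mathcal O(\theta\Delta)$. Their atoms at 1 agree. The two samples are therefore at distance $\mathcal O(\sqrt n\,\theta\Delta)=\mathcal O(1/l)$.

In the surrogate sample for $j=1$, we next give the marked subjects the hazard $\lambda_0$. This changes the law by $\mathcal O(\sqrt{n\theta}\,\|\lambda_1-\lambda_0\|_2)=o(1)$.

The marks and the unshifted data of the marked subjects now have the same law for $j=0,1$, and are independent of $U$. Condition on them. With probability tending to one, each interval contains at least $cn\theta\Delta=c\sqrt n/l$ marked withdrawals. The table is then a fixed function of the counts of the unmarked subjects and of their exposures plus independent $N(0,\sigma_k^2)$ noise, where
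$$\sigma_k\ge\sigma=c\sqrt n\,\Delta/l^2 .$$

*The noise hides the fluctuations.* From now on $D_k,W_k,N_k,E_k$ refer to unmarked subjects, and those with $Z=1$ are counted separately. The counts have the same law for $j=0,1$. Given the counts, the $E_k$ are independent. Write $E_k=M_{jk}+\xi_k$, where $M_{jk}$ is the conditional mean. By Hoeffding's lemma, $\mathbb Ee^{t\xi_k}\le e^{v_kt^2/2}$ with $v_k=N_k\Delta^2/4$.

Let $\xi_k'$ be an independent copy of $\xi_k$. By the usual identity for Gaussian mixtures (Ingster and Suslina, 2003), the $\chi^2$ divergence of $\xi_k+N(0,\sigma_k^2)$ from $N(0,\sigma_k^2)$ is
$$\mathbb Ee^{\xi_k\xi_k'/\sigma_k^2}-1\le(1-v_k^2/\sigma^4)^{-1/2}-1,$$
provided that $v_k<\sigma^2$. By (3),
$$\mathbb E\sum_kv_k^2/\sigma^4\lesssim l^8n^{-2}\sum_k\mathbb EN_k^2\to0 .$$
So all the $\xi_k$ can be deleted at a cost of $o(1)$ in total variation.

*The conditional means nearly agree.* We have $M_{1k}-M_{0k}=D_k\alpha_k+W_k\beta_k$. Here $\alpha_k$ and $\beta_k$ are the differences between the twins in the mean time of a death and of a withdrawal in $J_k$. Let $p_k^D\asymp\Delta$ and $p_k^W\gtrsim\Delta$ be the probabilities of these two events. Equality of the expected exposures means that
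$$p_k^D\alpha_k+p_k^W\beta_k=0 .$$
By (3), $|\alpha_k|\lesssim\Delta n^{-c}$, and hence $|\beta_k|\lesssim\Delta n^{-c}$. The difference $M_{1k}-M_{0k}$ is a sum of at most $n$ centred i.i.d. terms, one for each unmarked subject. Thus
$$\mathbb E\sum_k(M_{1k}-M_{0k})^2\le n\sum_k(p_k^D\alpha_k^2+p_k^W\beta_k^2)\lesssim n^{1-2c}\Delta^2=o(\sigma^2).$$
The two remaining Gaussian laws are therefore $o(1)$ apart on average. ∎

### Proof of Theorem 1: necessity

*A criterion.* Suppose that $n\|\lambda_1-\lambda_0\|_2^2\ge c$. Suppose also that the laws of $T_r$ under $(\lambda_0,\tilde G_0)$ and $(\lambda_1,\tilde G_1)$ are $o(1)$ apart, for some possibly random $\tilde G_j\in\mathcal G_0$. We claim that $\mathcal D_r$ stays away from zero.

For $G\in\mathcal G_0$, the squared Hellinger distance between $\lambda_0$ and $\lambda_1$ for one subject is $\gtrsim\|f_1-f_0\|_2^2\gtrsim\|\lambda_1-\lambda_0\|_2^2$. So the two laws of the raw data are at least some $c_2>0$ apart in total variation.

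Take the uniform prior on $\{\lambda_0,\lambda_1\}$, actions $a\in[0,1]$ and the loss $L(\lambda_j,a)=(a-j)^2$. The Bayes action is $\varpi=\Pi(\{\lambda_1\})$, and a rule $d$ has excess risk $\mathbb E(d-\varpi)^2$. For each $G\in\mathcal G_0$,
$$\mathbb E_{\lambda_1}\varpi-\tfrac12=\tfrac12-\mathbb E_{\lambda_0}\varpi=2\,\mathbb E(\varpi-\tfrac12)^2\ge c_2^2/2 .$$
The means of $\varpi$ under $(\lambda_1,\tilde G_1)$ and $(\lambda_0,\tilde G_0)$ thus differ by at least $c_2^2$. The means of any rule based on $T_r$ differ by $o(1)$.

If the excess risk of $d$ is at most $\tau$ for all the laws $G$ involved, then $\mathbb E_{\lambda_j}|d-\varpi|\le\sqrt{2\tau}$ for each of them. Hence $2\sqrt{2\tau}\ge c_2^2-o(1)$, which proves the claim.

*Application.* If a condition of Theorem 1 fails, then $K=\mathcal O(n^\gamma)$ along a subsequence, with $\gamma$ as in Section 1. A table is a function of any table on a refined grid. We may therefore replace $K$ by a multiple and assume $K\asymp n^\gamma$.

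Let $r=1$, or let $r=2$ and $s\ge(1+\sqrt5)/2$. Then $\Delta^r\asymp1/(n\varepsilon)=\varepsilon/\omega$. Lemma 3 applies with $b=1/\omega$ and $a=c\varepsilon$ for small $c$, and it gives $n\|\lambda_1-\lambda_0\|_2^2\asymp1$. For $r=1$ the two tables have the same law. For $r=2$, condition (3) holds because $\Delta/b\asymp\omega^{(1-s)/2}$, so Lemma 4 applies. In both cases the criterion is met.

Finally let $r=2$ and $K\asymp n^{1/(2s)}$. Take $\lambda_0(t)=1+t$ and $g_0=1/10$, so that $y_0$ is a fixed smooth positive function. Put
$$\lambda_1(t)=\lambda_0(t)+a\sin(2\pi Kt)/y_0(t),\qquad a=cn^{-1/2}.$$
For small $c$ we have $\lambda_1\in\mathcal H$, since $aK^s\lesssim c$. Also $n\|\lambda_1-\lambda_0\|_2^2\asymp1$. Let $G_1$ have survival function $y_0/S_1$ on $[0,1)$. Its density $(S_0g_0-a\sin2\pi Kt)/S_1$ is bounded below for large $n$, and its mass at 1 tends to $0.9$.

Then $y_1=y_0$ and $\lambda_1y_1-\lambda_0y_0=a\sin2\pi Kt$. The pairs are thus 2-twins satisfying (3), and $K=\mathcal O(\sqrt n)$. Lemma 4 and the criterion complete the proof. ∎

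### Proof of Proposition 2

(a) Fix $A>0$, and put $a=A\varepsilon$ and $b=(a/c_1)^{1/s}$. Then $ab$ is a constant multiple of $1/(n\varepsilon)$. Since $K^r=o(n\varepsilon)$, we can refine the grid so that $K^r\asymp n\varepsilon$ and $ab\le c_1\Delta^r$. As $s>1$, the ratio $\Delta/b$ is $\mathcal O(n^{-c})$.

Lemma 3, together with Lemma 4 when $r=2$, gives two laws of $T_r$ that are $o(1)$ apart, while $\lambda_1(t^\circ)-\lambda_0(t^\circ)=A\varepsilon$. Every estimator therefore has maximal risk at least $\{1-o(1)\}A\varepsilon/2$, and $A$ is arbitrary.

(b) If $K^r=\mathcal O(\sqrt n)$ along a subsequence, refine the grid so that $K^r\asymp\sqrt n$. Apply Lemma 3 with $b=1$ and $a=cn^{-1/2}$, and then Lemma 4 when $r=2$. For large $n$, all the censoring densities involved are at most 1. The criterion in the preceding proof shows that the table is not lossless. ∎

## References

Antoniadis, A., Grégoire, G. and Nason, G. (1999) Density and hazard rate estimation for right-censored data by using wavelet methods. *J. R. Statist. Soc.* B, **61**, 63–84.

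Bladt, M. and Lemvig, R.F. (2026) Local estimation of transition rates of jump processes through discretization. arXiv:2605.03694.

Breslow, N. and Crowley, J. (1974) A large sample study of the life table and product limit estimates under random censorship. *Ann. Statist.*, **2**, 437–453.

Breslow, N.E. and Day, N.E. (1987) *Statistical Methods in Cancer Research, Volume II: The Design and Analysis of Cohort Studies.* Lyon: IARC.

Brown, L.D., Carter, A.V., Low, M.G. and Zhang, C.-H. (2004) Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.*, **32**, 2074–2097.

Carter, A.V. (2002) Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, **30**, 708–730.

Friedman, M. (1982) Piecewise exponential models for survival data with covariates. *Ann. Statist.*, **10**, 101–113.

Holford, T.R. (1980) The analysis of rates and of survivorship using log-linear models. *Biometrics*, **36**, 299–305.

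Ingster, Y.I. and Suslina, I.A. (2003) *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* New York: Springer.

Laird, N. and Olivier, D. (1981) Covariance analysis of censored survival data using log-linear analysis techniques. *J. Am. Statist. Ass.*, **76**, 231–240.

Le Cam, L. (1986) *Asymptotic Methods in Statistical Decision Theory.* New York: Springer.

Mammen, E. (1986) The statistical information contained in additional observations. *Ann. Statist.*, **14**, 665–678.

Mariucci, E. (2015) Asymptotic equivalence for density estimation and Gaussian white noise: an extension. arXiv:1503.05019.

Müller, H.-G., Wang, J.-L. and Capra, W.B. (1997) From lifetables to hazard rates: the transformation approach. *Biometrika*, **84**, 881–892.

Nussbaum, M. (1996) Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, **24**, 2399–2430.

Tai, Y.-C., Wang, W. and Wells, M.T. (2026) Pseudo-IPD reconstruction from published Kaplan–Meier curves under unidentified within-interval censoring. arXiv:2611.34326.

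Yang, Y. and Barron, A. (1999) Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, **27**, 1564–1599.
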